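\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Risk}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fF}{\mathfrak F}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fE}{\mathfrak E}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rad}{rad}

\title{Mode and Data Injection Attacks on Linear Gaussian Systems:\\ Minimax Estimation Error and a Sharp Resilience Threshold\\ for Constant Modes}
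\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider state estimation for a linear system whose mode is chosen by an attacker, who also injects unbounded signals into the actuators and sensors. The initial state and the noise are Gaussian with positive definite covariances, and the mode sequence is chosen without knowledge of them. We first determine the minimax $r$-th moment of the estimation error, up to logarithmic factors and the number of admissible mode sequences. It is the largest product, over pairs of mode sequences, of the $r$-th power of a deterministic ambiguity gain and the minimax error probability of a binary test. For a constant unknown mode, this yields a sharp threshold. The $r$-th moment can be kept bounded if $r\log\rho<\Gamma$ for every pair of modes, and cannot if $r\log\rho>\Gamma$ for some pair. Here $\rho$ is the rate at which noise-free trajectories with equal outputs can separate, and $\Gamma$ is an explicit Chernoff exponent. The threshold is proved for injections that are independent of the noise and for injections that know all of it. The case of equality is left open in general. Thus noise statistics can make resilient estimation possible where worst-case analysis rules it out, whereas exponentially fast mode identification need not suffice. For constant modes and independent injections, we also find how many attacked channels generic systems tolerate, and give conditions under which a private probing input restores resilience.
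\end{abstract}

\section{Introduction}

An attacker can harm a cyber-physical system in two quite different ways. It can change the system, for instance by opening a breaker or rerouting sensor data, and it can inject false signals into actuators and sensors. Yong, Zhu and Frazzoli \cite{YZF} combined both threats in a hidden mode linear system with unknown inputs and Gaussian noise, and asked for an estimator that tracks the true state regardless. They proposed a bank of unknown-input filters with a likelihood test and noted that each mode must be strongly detectable. Their sufficient conditions rest on mode identification or on the rank of the output matrices. This leaves open which systems admit a resilient estimator at all.

\emph{\textbf{Literature review.}} Without noise, exact conditions are known for attack identification \cite{PDB}, for state reconstruction under sensor and actuator attacks \cite{FTD,SSDT}, and for mode distinguishability \cite{FDD}. With bounded noise and sensor attacks, sparse detectability is necessary and sufficient for bounded error \cite{NM}. For a finite set of models without injections, Kjellqvist \cite{Kj} bounds the optimal worst-case gain through pairs of models. All of these conditions are deterministic.

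With Gaussian noise, Mishra et al.\ \cite{Mi} obtain optimal error guarantees against sensor attacks on one known plant, under sparse observability. The multiple-model approach of \cite{YZF,YZF2} has been extended to nonlinear systems \cite{KGZL} and to set-valued observers \cite{KY}, again under sufficient conditions. We know of no earlier matching necessary and sufficient conditions for the stochastic problem with both classes of attacks.

Several of our tools come from statistics. The ambiguity gain below is a modulus of continuity in the sense of Donoho \cite{Do}. Linear estimators for pairs of convex sets are used by Cai and Low \cite{CL} and by Juditsky and Nemirovski \cite{JN}, and our selection rule is that of Birg\'e \cite{Bi}. In the Gaussian models of \cite{Do,CL,JN}, the covariance is the same under all hypotheses. Here it depends on the mode, and the injection may depend on the noise. The form of our threshold recalls the anytime reliability condition of Sahai and Mitter \cite{SM} for control over a noisy channel.

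\emph{\textbf{Contributions.}} Throughout, the initial state and the noise are nondegenerate Gaussian, and the mode sequence does not depend on them. Our first result, Theorem~\ref{thm:minimax}, covers any set of mode sequences and a wide range of attacker information. It shows that the minimax $r$-th moment of the error is
\[
\max_{\text{pairs of mode sequences}}(\text{ambiguity gain})^r\times(\text{minimax testing error}),
\]
up to logarithmic factors and the number of sequences. One estimator attains this for all $r$.

The main result, Theorem~\ref{thm:threshold}, concerns a constant unknown mode, which is also the setting of the asymptotic guarantees in \cite{YZF}. For independent and for omniscient injections, it gives the exact exponential growth rate of the minimax error and the threshold $r\log\rho=\Gamma$ for boundedness. No stability, detectability or invertibility assumption is made. In contrast, a guarantee against all noise sequences of bounded energy requires $\rho<1$.

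For constant modes and independent injections, we then find the number of attacked channels that generic systems tolerate. We also show that a sufficiently informative private probing input overcomes any finite separation rate between distinct modes.

Two questions are not settled. We do not decide the case $r\log\rho=\Gamma$ in general. For intermediate attackers, such as causal ones, Theorem~\ref{thm:minimax} applies, but we only bracket the threshold.

\emph{\textbf{Paper Organization.}} Section~\ref{sec:mot} gives a motivating example and Section~\ref{sec:prob} the model. Section~\ref{sec:est} presents the estimator and the fundamental limitations. The exponent $\Gamma$ is computed in Section~\ref{sec:id}, and probing is studied in Section~\ref{sec:mit}. Section~\ref{sec:ex} works out two examples and Section~\ref{sec:conc} concludes. Technical lemmas are proved in the appendix.

\section{Motivating Example}\label{sec:mot}

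An attacker drives the scalar plant $x_{j+1}=\lambda d_j+w_j$, where $\lambda>1$. One sensor monitors the actuator and another measures the state. The attacker may also reroute the data, which swaps the two readings and makes them noisier:
\[
\text{mode 1: } y_j=\begin{bmatrix}d_j\\ x_j\end{bmatrix}+v_j,\qquad\qquad
\text{mode 2: } y_j=\begin{bmatrix}x_j\\ d_j\end{bmatrix}+v_j .
\]
Suppose that for $d=0$ the output is white, with covariance $I$ in mode 1 and $10I$ in mode 2. The mode is constant. The injection is unbounded but independent of the noise.

Each mode is stable and has its state measured. Moreover, the mode can be identified with exponentially small error probability, whatever the injection. This suggests that resilient estimation is always possible. On the other hand, two noise-free trajectories, one in each mode, can have equal outputs while their states separate like $\lambda^j$. This suggests that it is never possible.

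Both guesses are wrong. We will see that the mean-square error can be kept bounded if $\lambda<\lambda^*\approx1.167$, and that its worst-case value diverges for every estimator if $\lambda>\lambda^*$.

\section{Problem Formulation}\label{sec:prob}

\subsection{Attack Modeling}

Fix a time $k$, and let the standard normal vector $\xi$ collect the whitened initial state and noise up to time $k$. There are two classes of attacks.

\begin{description}
\item[Switching Attacks.] The attacker selects a sequence $\sigma=(q_0,\dots,q_k)$ from a known set $\Sigma_k\subseteq\mathcal Q^{k+1}$, without knowledge of $\xi$. The set $\mathcal Q$ of modes is finite. As in \cite{YZF}, a mode specifies both the configuration of the plant and the location of the attacked channels. We speak of a \emph{constant mode} when $\Sigma_k$ consists of the constant sequences.
\item[Data Injection Attacks.] The attacker injects $d=(d_0,\dots,d_k)=f(\xi,\zeta)$, where $f$ is measurable and $\zeta$ is private randomness. The size of $d$ is not constrained.
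\end{description}

\paragraph{Attacker Model Assumptions.} The strategy $f$ ranges over a class that may depend on $\sigma$. We assume only that this class contains the constant maps and is closed under the translations
\begin{equation}\label{eq:transl}
f(\xi,\zeta)\ \mapsto\ f(\xi-a,\zeta)+b,\qquad a,b\text{ deterministic}.
\end{equation}
Examples are the \emph{independent} injections, which do not depend on $\xi$; the causal injections, which use past states or past outputs; and the \emph{omniscient} injections, for which $f$ is arbitrary. The first class corresponds to the attacker of \cite{YZF}.

\subsection{System Description}

The system is
\begin{equation}\label{eq:sys}
x_{j+1}=A^{q_j}x_j+G^{q_j}d_j+w_j,\qquad y_j=C^{q_j}x_j+H^{q_j}d_j+v_j,
\end{equation}
with $x_j\in\mathbb R^n$, $d_j\in\mathbb R^p$ and $y_j\in\mathbb R^l$. The vectors $x_0\sim\mathcal N(0,P_0)$ and $(w_j,v_j)\sim\mathcal N(0,S^{q_j})$, $j\ge0$, are independent, with $P_0\succ0$ and $S^q\succ0$. All matrices are known to the defender. There is no known input until Section~\ref{sec:mit}. With $Y=(y_0,\dots,y_k)$, we can stack \eqref{eq:sys} as
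\[
Y=\mathsf J_\sigma\xi+\mathsf T_\sigma d,\qquad x_k=\mathsf E_\sigma\xi+\mathsf F_\sigma d .
\]
The letters $c$ and $C$ without superscripts denote positive constants that do not depend on $k$. Each $v_j$ contains an independent $\mathcal N(0,cI)$ component, so $\mathsf J_\sigma\mathsf J_\sigma^\top\succeq cI$.

\subsection{Security Problem Statement}

\begin{definition}[Resilience of Order $r$]
For $r>0$, the minimax error at time $k$ is
\[
\Risk_k(r)=\inf_{\hat x}\ \max_{\sigma\in\Sigma_k}\ \sup_f\ \E|\hat x(Y)-x_k|^r ,
\]
where $\hat x$ ranges over all measurable, possibly randomized, estimators. The system is \emph{$r$-resilient} if $\sup_k\Risk_k(r)<\infty$.
\end{definition}

\begin{problem}
Determine $\Risk_k(r)$, decide which systems are $r$-resilient, and construct an estimator for those that are.
\end{problem}

In \cite{YZF}, resilience is phrased as asymptotic unbiasedness, which by itself does not bound the error. Corollary~\ref{cor:opt} connects the two requirements.

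\section{Resilient State Estimation}\label{sec:est}

Two quantities describe a pair of mode sequences. One measures the cost of confusing them, and the other the probability of doing so.

\begin{definition}[Ambiguity Gain and Testing Error]
The \emph{ambiguity gain} $\kappa_k(\sigma,\sigma')\in(0,\infty]$ is the supremum of
\[
|\mathsf E_\sigma a+\mathsf F_\sigma b-\mathsf E_{\sigma'}a'-\mathsf F_{\sigma'}b'|
\]
over all vectors with $\mathsf J_\sigma a+\mathsf T_\sigma b=\mathsf J_{\sigma'}a'+\mathsf T_{\sigma'}b'$ and $|a|^2+|a'|^2\le1$. The \emph{testing error} $\omega_k(\sigma,\sigma')$ is the infimum, over randomized tests between $\sigma$ and $\sigma'$ based on $Y$, of the worst error probability over both hypotheses and all strategies.
\end{definition}

The gain does not depend on the attacker's information. We have $0<\omega_k\le\frac12$, because the two laws of $Y$ for $d=0$ are equivalent. The case $\sigma=\sigma'$ is allowed, and then $\omega_k=\frac12$. We omit the arguments of $\kappa$ and $\omega$ when they are clear.

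\subsection{Resilient State Estimation Algorithm and Properties}

\begin{lemma}[Pair Filter]\label{lem:pair}
If $\kappa=\kappa_k(\sigma,\sigma')<\infty$, there is a matrix $L$ such that $L\mathsf T_\tau=\mathsf F_\tau$ and $\|\mathsf E_\tau-L\mathsf J_\tau\|\le\kappa$ for both $\tau=\sigma$ and $\tau=\sigma'$.
\end{lemma}

\begin{proof}
Put $\mathsf J=[\mathsf J_\sigma,\,-\mathsf J_{\sigma'}]$, and define $\mathsf T,\mathsf E,\mathsf F$ in the same way. Since $\kappa$ is finite, $\ker\mathsf T\subseteq\ker\mathsf F$, so $\mathsf F=L_0\mathsf T$ for some $L_0$. Let $\Pi$ and $\Pi_0$ be the orthogonal projectors onto $(\im\mathsf T)^\perp$ and $\ker\Pi\mathsf J$. By definition, $\kappa=\|(\mathsf E-L_0\mathsf J)\Pi_0\|$. The matrix $(\mathsf E-L_0\mathsf J)(I-\Pi_0)$ vanishes on $\ker\Pi\mathsf J$, so it equals $L_1\Pi\mathsf J$ for some $L_1$. Then $L=L_0+L_1\Pi$ satisfies $L\mathsf T=\mathsf F$ and $\mathsf E-L\mathsf J=(\mathsf E-L_0\mathsf J)\Pi_0$.
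\end{proof}

Write $\hat x^{\sigma\sigma'}=LY$. Under either sequence, its error is unaffected by the injection and is zero-mean Gaussian with covariance at most $\kappa^2I$.

If $\kappa_k(\sigma,\sigma)<\infty$, let $\hat x^\sigma$ be the estimate $LY$ of least error variance under $\sigma$ subject to $L\mathsf T_\sigma=\mathsf F_\sigma$. This is the mode-matched minimum-variance unbiased estimate (cf.\ \cite{YZF3}). Its error is uncorrelated with every linear statistic that is unaffected by the injection, and in particular with $\hat x^\sigma-\hat x^{\sigma\sigma'}$. Hence, under $\sigma$ and any strategy,
\begin{equation}\label{eq:delta}
\hat x^\sigma-\hat x^{\sigma\sigma'}\text{ is zero-mean Gaussian with covariance at most }\kappa^2I_n .
\end{equation}

\begin{algo}[Resilient State Estimator]\label{alg}
Assume that $\kappa_k(\sigma,\sigma)<\infty$ for all $\sigma\in\Sigma_k$.
\begin{enumerate}
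\item Compute all mode-matched estimates $\hat x^\sigma$.
\item For each unordered pair $\sigma\ne\sigma'$, run a test whose worst error probability is at most $2\omega$. If $\kappa=\infty$, the test names the winner of the pair. Otherwise put
\[
\Delta=|\hat x^\sigma-\hat x^{\sigma\sigma'}|/\kappa,\qquad \Delta'=|\hat x^{\sigma'}-\hat x^{\sigma\sigma'}|/\kappa,\qquad t=2\sqrt{\log(1/\omega)} .
\]
If $\max(\Delta,\Delta')\le t$, the test names the winner. If not, $\sigma$ wins when $\Delta<\Delta'$ and $\sigma'$ wins when $\Delta'<\Delta$, with ties broken arbitrarily.
\item Let $\rad(\sigma)$ be the largest value of $|\hat x^\sigma-\hat x^{\sigma'}|$ over all $\sigma'$ that beat $\sigma$, or $0$ if there is none. Output $\hat x=\hat x^{\hat\sigma}$, where $\hat\sigma$ minimizes $\rad$.
\end{enumerate}
\end{algo}

A test alone would not suffice, since after a wrong decision the error can be as large as the injection. The comparison of $\Delta$ with $\Delta'$ limits this damage.

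\begin{proposition}[Comparison with the Mode-Matched Estimate]\label{prop:alg}
For the true sequence $\sigma$, every strategy and every $r>0$, Algorithm~\ref{alg} satisfies
\[
\Prob(\hat x\ne\hat x^\sigma)\le C\sum_{\sigma'\ne\sigma}\omega,\qquad
\E|\hat x-\hat x^\sigma|^r\le C\sum_{\sigma'\ne\sigma}\kappa^r\omega\Big(\log\frac1\omega\Big)^{r/2},
\]
where $C$ depends only on $n$ and $r$.
\end{proposition}

\begin{proof}
If $\hat\sigma\ne\sigma$, one of the two beats the other. Therefore
\[
|\hat x-\hat x^\sigma|\le\max\{\rad(\sigma),\rad(\hat\sigma)\}=\rad(\sigma),
\]
and it suffices to bound the contribution of each opponent $\sigma'$. If $\kappa=\infty$, then $\sigma$ loses with probability at most $2\omega$, and the second claim is void.

Let $\kappa<\infty$. By \eqref{eq:delta}, for every $r\ge0$,
\[
\E[\Delta^r1_{\Delta>t}]\le e^{-t^2/4}\,\E[\Delta^re^{\Delta^2/4}]\le C\omega .
\]
Moreover, $|\hat x^\sigma-\hat x^{\sigma'}|\le\kappa(\Delta+\Delta')$. If $\sigma$ loses, then either the test errs and $\Delta,\Delta'\le t$, or $\Delta>t$ and $\Delta'\le\Delta$. Thus
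\[
\E\big[|\hat x^\sigma-\hat x^{\sigma'}|^r1_{\sigma\text{ loses}}\big]\le(2\kappa)^r(2\omega t^r+C\omega).
\]
Summing over $\sigma'$, for the given $r$ and for $r=0$, proves both claims.
\end{proof}

\subsection{Fundamental Limitations of Attack-Resilient Estimation}

\subsubsection{Minimax Error}

No estimator can do much better than Algorithm~\ref{alg}. We show this by turning an arbitrary estimator into a test.

\begin{theorem}[Minimax Error]\label{thm:minimax}
Consider \eqref{eq:sys} with any set $\Sigma_k$ and any classes of strategies satisfying the attacker model assumptions. For all $k$ and $r>0$,
\[
c\,\max_{\sigma,\sigma'}\ \kappa^r\omega\Big(\log\frac1\omega\Big)^{-r/2}\ \le\ \Risk_k(r)\ \le\ C\,\max_\sigma\sum_{\sigma'}\kappa^r\omega\Big(\log\frac1\omega\Big)^{r/2}.
\]
Here $\sigma'=\sigma$ is included, and $c,C$ depend only on $n$ and $r$. When the upper bound is finite, Algorithm~\ref{alg} achieves it.
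\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:alg} and $\E|\hat x^\sigma-x_k|^r\le C\kappa_k(\sigma,\sigma)^r$.

For the lower bound, let $\hat x$ have worst-case $r$-th moment $\Risk$. Take vectors $a,b,a',b'$ as in the definition of $\kappa$. Let $Y^\circ$ be their common output, let $x^\circ$ and $x'^\circ$ be their terminal states, and suppose that $\kappa_0=|x^\circ-x'^\circ|>0$. Put $t=1+\sqrt{2\log(2/\omega)}$. Consider the test that computes
\[
\hat x(Y+Y^\circ/t)-\hat x(Y)
\]
and decides for $\sigma$ if this vector is closer to $x^\circ/t$ than to $x'^\circ/t$, and for $\sigma'$ otherwise.

If the test errs under $\sigma$, then one of
\[
e_1=\hat x(Y)-x_k,\qquad e_2=\hat x(Y+Y^\circ/t)-(x_k+x^\circ/t)
\]
has norm at least $\kappa_0/(4t)$. For $e_1$, this has probability at most $\pi=\Risk\,(4t/\kappa_0)^r$.

The vector $e_2$ is the estimation error under the strategy $f(\cdot-a/t,\zeta)+b/t$, evaluated at the noise value $\tilde\xi=\xi+a/t$. This strategy is admissible by \eqref{eq:transl}. On the event $a^\top\tilde\xi\le t$, the density of $\tilde\xi$ is at most $e$ times the standard normal density. The complementary event has probability at most $e^{-(t-1)^2/2}=\omega/2$. Hence $|e_2|\ge\kappa_0/(4t)$ has probability at most $e\pi+\omega/2$.

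The same bounds hold under $\sigma'$, so $\omega\le(1+e)\pi+\omega/2$. It follows that $\Risk\ge(\omega/8)(\kappa_0/(4t))^r$. Let $\kappa_0$ tend to $\kappa$, which may be infinite.
\end{proof}

\begin{remark}
Suppose that $|\Sigma_k|=e^{o(k)}$, as when the attacker switches $o(k)$ times at arbitrary instants. For $d=0$, the covariance of $Y$ lies between $cI$ and $e^{C(k+1)}I$. By Lemma~\ref{lem:overlap}, $\log(1/\omega)$ is therefore at most polynomial in $k$. Thus $\Risk_k(r)=e^{o(k)}\max_{\sigma,\sigma'}\kappa^r\omega$.
\end{remark}

\subsubsection{Threshold for Resilience}

From now on the mode is constant. For a pair $q,q'$, put
\[
\mathbf A=\operatorname{diag}(A^q,A^{q'}),\quad \mathbf G=\operatorname{diag}(G^q,G^{q'}),\quad \mathbf C=[C^q,\,-C^{q'}],\quad \mathbf H=[H^q,\,-H^{q'}].
\]
The zero-output trajectories of this \emph{pair system} are the pairs of noise-free trajectories, $x$ in mode $q$ and $x'$ in mode $q'$, that have equal outputs.

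\begin{definition}[Separation Rate]
Set $\rho_{qq'}=\infty$ if, for some $k$, two noise-free trajectories with $x_0=x_0'=0$ have equal outputs at times $0,\dots,k$ but $x_k\ne x_k'$. Otherwise, let $\rho_{qq'}$ be the supremum of $\limsup_j|x_j-x'_j|^{1/j}$ over all noise-free trajectories with equal outputs at all times, from arbitrary initial states and with arbitrary injections.
\end{definition}

Appendix~\ref{app:geo} computes a finite $\rho_{qq'}$ as the spectral radius of an explicit matrix, and proves the next lemma. The condition $\rho_{qq}<1$ says that mode $q$ is strongly detectable and that its state can be estimated without delay.

\begin{lemma}[Growth of the Ambiguity Gain]\label{lem:kappa}
Let $\rho=\rho_{qq'}$ and $\kappa_k=\kappa_k(q,q')$.
\begin{enumerate}
\item[(i)] If $\rho<1$, then $c\le\kappa_k\le C$.
\item[(ii)] If $1\le\rho<\infty$, then $\kappa_k$ is finite, $\kappa_k\to\infty$ and $\kappa_k^{1/k}\to\rho$.
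\item[(iii)] If $\rho=\infty$, then $\kappa_k=\infty$ for all $k\ge2n$.
\end{enumerate}
\end{lemma}

For independent and for omniscient injections, Theorem~\ref{thm:exp} shows that the \emph{identification exponent}
\[
\Gamma_{qq'}=\lim_{k\to\infty}-\tfrac1k\log\omega_k(q,q')
\]
exists and is finite, and gives a formula for it. Clearly $\Gamma_{qq}=0$. We can now state the main result, with the convention $\log0=-\infty$.

\begin{theorem}[Resilience Threshold]\label{thm:threshold}
Consider \eqref{eq:sys} with a constant unknown mode, and with either independent or omniscient injections. For every $r>0$,
\[
\lim_{k\to\infty}\frac1k\log\Risk_k(r)=\max\Big\{0,\ \max_{q,q'\in\mathcal Q}\big(r\log\rho_{qq'}-\Gamma_{qq'}\big)\Big\}.
\]
Moreover:
\begin{enumerate}
\item[(i)] If $r\log\rho_{qq'}<\Gamma_{qq'}$ for all pairs, including $q=q'$, then the system is $r$-resilient, and Algorithm~\ref{alg} keeps the $r$-th moment of the error bounded.
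\item[(ii)] If $r\log\rho_{qq'}>\Gamma_{qq'}$ for some pair, then the system is not $r$-resilient.
\end{enumerate}
\end{theorem}

\begin{proof}
If some $\rho_{qq'}$ is infinite, then $\Risk_k(r)=\infty$ for $k\ge2n$, by Lemma~\ref{lem:kappa} and Theorem~\ref{thm:minimax}. Suppose that all are finite. Since $\log2\le\log(1/\omega_k)=O(k)$, the term of the pair $q,q'$ in either bound of Theorem~\ref{thm:minimax} has exponential rate $r\log\max(1,\rho_{qq'})-\Gamma_{qq'}$. This rate is nonnegative for $q=q'$, and the number of pairs is fixed. This gives the limit and (ii).

In case (i), the term of a pair with $\rho_{qq'}<1$ is bounded, because $\kappa_k$ is bounded. The term of any other pair tends to zero exponentially.
\end{proof}

For a class of strategies between the two extremes, (i) remains valid with the omniscient exponent and (ii) with the independent one. The next corollary gives the asymptotic unbiasedness and optimality sought in \cite{YZF}, uniformly over the injection.

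\begin{corollary}[Asymptotic Optimality]\label{cor:opt}
Suppose that condition (i) of Theorem~\ref{thm:threshold} holds for $r=2$, and that $\Gamma_{qq'}>0$ whenever $q\ne q'$. Then $\E|\hat x-\hat x^q|^2\to0$ exponentially in the true mode $q$, uniformly over the strategies. In particular, the bias of Algorithm~\ref{alg} tends to zero, and its error covariance approaches that of the mode-matched minimum-variance unbiased estimate.
\end{corollary}

\begin{proof}
Every term in Proposition~\ref{prop:alg} now decays exponentially.
\end{proof}

\begin{remark}
Suppose that the modes share $A^q$, $C^q$ and $S^q$, so that only the location of the injection is unknown. Then $\omega_k=\frac12$. By Theorem~\ref{thm:minimax} and Lemma~\ref{lem:kappa}, the system is $r$-resilient if and only if all $\rho_{qq'}<1$. For sensor attacks this is the sparse detectability condition of \cite{NM}. Noise statistics therefore enlarge the set of resilient systems only when the attack also changes the plant or its noise.
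\end{remark}

\subsubsection{Number of Tolerable Signal Attacks}

It is shown in \cite{YZF} that up to $l$ attacked channels can be corrected when the mode is known. For an unknown mode, there are three regimes.

\begin{corollary}[Generic Number of Tolerable Attacks]\label{cor:number}
Let the mode be constant, the injections independent, $|\mathcal Q|\ge2$ and $1\le p<l$. Regard the entries of all $A^q,G^q,C^q,H^q,S^q$ as free parameters. Outside a proper algebraic set of parameters, $\rho_{qq}=0$ and $\Gamma_{qq'}>0$ for $q\ne q'$. Hence Algorithm~\ref{alg} returns the mode-matched estimate with probability tending to one. Moreover:
\begin{enumerate}
\item[(i)] If $2p<l$, the system is $r$-resilient for every $r$.
\item[(ii)] If $2p=l$, then for $q\neq q'$ the rate $\rho_{qq'}$ is the spectral radius of $\mathbf A-\mathbf G\mathbf H^{-1}\mathbf C$. The system is $r$-resilient for $r<r^*$ and not for $r>r^*$, where
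\[
r^*=\min_{\rho_{qq'}>1}\ \Gamma_{qq'}/\log\rho_{qq'}\in(0,\infty].
\]
\item[(iii)] If $2p>l$, the system is not $r$-resilient for any $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
The genericity conditions below are rank conditions on matrices that are rational in the parameters, so one example suffices for each.

Let $2p<l$ and $q\ne q'$. Generically $\mathbf H$ is injective, so the input of the pair system can be eliminated from the zero-output equations. The remaining $l-2p$ equations are generically observable. For an example, take $\mathbf G=0$, distinct unit vectors as the columns of $\mathbf H$, and one further sensor that observes $\mathbf A$. Thus $\rho_{qq'}=0$. The same argument, applied to $x-x'$ in a single mode, gives $\rho_{qq}=0$ for $p<l$.

If $2p=l$, then $\mathbf H$ is generically invertible, and the zero-output trajectories evolve by $\mathbf A-\mathbf G\mathbf H^{-1}\mathbf C$. This matrix is generically observable through $x-x'$, as the example $\mathbf G=0$, $A^q=0$, $A^{q'}=I$ shows.

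If $2p>l$, then $\mathbf H$ is generically onto and has a null vector $(d,d')$ with $G^qd\ne G^{q'}d'$. Apply it at time $0$ and cancel the output difference at time $1$. This shows that $\rho_{qq'}=\infty$.

It remains to show that $\Gamma_{qq'}>0$, for which we use the notation of Section~\ref{sec:id}. Suppose that $g_{1/2}(\theta)=0$. Along a minimizing sequence $(X,X')$ in \eqref{eq:ind}, the eigenvalues of $X^{-1}X'$ tend to $1$, so
\[
|a^*(X-X')b|=o(1)\sqrt{a^*Xa}\sqrt{b^*X'b}.
\]
For $a\perp\im T$ and $b\perp\im T'$, none of these three forms depends on $\Psi$ or $\Psi'$. Hence $a^*(\Phi-\Phi')b=0$ for all such $a,b$. Generically this fails at $\theta=0$, and hence on an interval, as one sees by taking equal system matrices and $S^{q'}=2S^q$. Therefore $\Gamma_{qq'}>0$. The conclusions now follow from Proposition~\ref{prop:alg} and Theorem~\ref{thm:threshold}.
\end{proof}

\section{Attack Identification}\label{sec:id}

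We now compute the exponent in Theorem~\ref{thm:threshold}. Unprimed symbols refer to mode $q$ and primed symbols to mode $q'$. The letter $z$ denotes the forward shift or the point $e^{i\theta}$, and $\avg{\cdot}$ is the average over $\theta\in[-\pi,\pi]$. Put
\[
J=[\,C^q(zI-A^q)^{-1},\ I\,](S^q)^{1/2},\qquad T=C^q(zI-A^q)^{-1}G^q+H^q,\qquad \Phi=JJ^*\succeq cI .
\]
For positive definite Hermitian matrices, let $\KL(Z,X)=\frac12[\tr(X^{-1}Z-I)-\log\det(X^{-1}Z)]$ and
\begin{align}
D_s(X,X')&=\tfrac12\big[\log\det(sX+(1-s)X')-s\log\det X-(1-s)\log\det X'\big]\nonumber\\
&=\min_{Z\succ0}\ \big[(1-s)\KL(Z,X)+s\KL(Z,X')\big].\label{eq:var}
\end{align}
Like $\KL$, the divergence $D_s$ cannot increase on passing to a linear statistic.

Unstable dynamics contribute additional terms. Let $\fB$ be the space of noise-free output sequences $(y_j)_{j\ge0}$ of mode $q$, for arbitrary $x_0$ and $d$. Let $\fF\subseteq\fB$ consist of the free responses, for which $d=0$. For a finite-dimensional shift-invariant space $\fE$ of sequences, put $h(\fE)=\sum\log\max(1,|\lambda|)$, summed with multiplicity over the eigenvalues of the shift on $\fE$.

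\begin{theorem}[Identification Exponent]\label{thm:exp}
For constant modes and for independent or omniscient injections, the limit $\Gamma_{qq'}$ exists, is finite, and equals
\begin{equation}\label{eq:Gamma}
\Gamma=\sup_{0<s<1}\big\{(1-s)\eta+s\eta'+\avg{g_s}\big\}.
\end{equation}
For independent injections,
\begin{equation}\label{eq:ind}
g_s(\theta)=\inf_{\Psi,\Psi'\succeq0}D_s(\Phi+T\Psi T^*,\ \Phi'+T'\Psi'T'^*),\qquad \eta=h(\fF)-h(\fF\cap\fB').
\end{equation}
For omniscient injections, with $M(z)$ a minimal polynomial basis of the left kernel of $[T,T']$,
\begin{equation}\label{eq:omn}
g_s(\theta)=D_s(M\Phi M^*,\ M\Phi'M^*),\qquad \eta=h(M\fF+M\fF')-h(M\fF').
\end{equation}
In both cases, $\eta'$ is obtained by exchanging the modes.
\end{theorem}

For stable modes without injections, this is the classical Chernoff rate of two Gaussian processes \cite{KP}. The term $\eta$ is the cost of keeping small those unstable responses of mode $q$ that cannot be concealed or imitated. The quantity \eqref{eq:Gamma} is finite because
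\begin{equation}\label{eq:env}
0\le g_s\le D_s(\Phi,\Phi')\le C\log(2+\|\Phi\|+\|\Phi'\|),
\end{equation}
and the right-hand side is integrable.

We treat independent injections in Sections~\ref{sec:one}--\ref{sec:test}, and omniscient injections in Section~\ref{sec:omn}.

\subsection{A Single Frequency}\label{sec:one}

The following lemma produces a quadratic detector by convex duality, in the spirit of \cite{GJN}. Fix $s\in(0,1)$ and a frequency at which $J,J',T,T'$ are finite. For a Hermitian matrix $W$, we always write $V=W/(1-s)$ and $V'=-W/s$.

\begin{lemma}\label{lem:one}
The function $\mathcal I(Z)=\inf_{\Psi\succeq0}\KL(Z,\Phi+T\Psi T^*)$ is convex. Moreover, there is a Hermitian $W$ such that:
\begin{enumerate}
\item[(a)] $|\xi|^2+y^*Vy\ge0$ whenever $y=J\xi+Td$, and likewise with primes;
\item[(b)] $(1-s)\log\det(I+J^*VJ)+s\log\det(I+J'^*V'J')\ge2g_s$;
\item[(c)] $W$ vanishes on $\im T\cap\im T'$.
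\end{enumerate}
\end{lemma}

\begin{proof}
Choose coordinates in which $\Phi=I$ and $\im T$ is the first block. The infimum is then over matrices $\operatorname{diag}(X_1,I)$ with $X_1\succeq I$. Diagonalize $Z_{11}$ and apply Hadamard's inequality to $X_1^{-1}$. The optimal $X_1$ is seen to be $Z_{11}$ with its eigenvalues below $1$ raised to $1$. Hence
\[
2\mathcal I(Z)=\tr Z_{22}-\log\det(Z_{22}-Z_{21}Z_{11}^{-1}Z_{12})+\tr\varphi(Z_{11})-l,
\]
where $\varphi(\lambda)=\lambda-\log\lambda$ for $\lambda\le1$ and $\varphi(\lambda)=1$ for $\lambda\ge1$. The Schur complement is matrix concave and $\varphi$ is convex, so $\mathcal I$ is convex.

By \eqref{eq:var}, $g_s=\inf_Z[(1-s)\mathcal I(Z)+s\mathcal I'(Z)]$. Both functions are finite on the open cone $Z\succ0$. Fenchel duality therefore gives a $W$ with
\[
g_s=(1-s)\inf_Z\big[\mathcal I(Z)+\tfrac12\tr VZ\big]+s\inf_Z\big[\mathcal I'(Z)+\tfrac12\tr V'Z\big].
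\]
The infimum over $Z$ of $\KL(Z,X)+\frac12\tr VZ$ is $\frac12\log\det(I+XV)$ if $X^{-1}+V\succ0$, and is $-\infty$ otherwise. Thus $X^{-1}+V\succ0$ for every $X=\Phi+T\Psi T^*$, and the choice $\Psi=\Psi'=0$ gives (b).

For $\Psi=tI$ and $y=J\xi+Td$, we have $y^*X^{-1}y\le|\xi|^2+|d|^2/t$. Letting $t\to\infty$ gives (a).

If $u=Td=T'd'$, then the two parts of (a) give $u^*Wu=0$. So $(0,d)$ lies in the kernel of the semidefinite form in (a), and $J^*Wu=0$. Since $J$ is onto, (c) follows.
\end{proof}

\subsection{An Optimal Attack}

We first show that $\limsup-\frac1k\log\omega_k\le\Gamma$. Fix $\varepsilon>0$.

\emph{Step 1: the attack spectra.} Consider the points $(\alpha,\alpha')\in\mathbb R^2$ such that $\alpha\ge\eta+\avg{\mathcal I(Z)}$ and $\alpha'\ge\eta'+\avg{\mathcal I'(Z)}$ for some measurable $Z(\theta)\succ0$. By Lemma~\ref{lem:one}, they form a convex subset of the nonnegative quadrant. On this set, $(1-s)\alpha+s\alpha'$ has infimum at most $\Gamma$ for $0<s<1$, and hence also for $s=0,1$. (Near-minimizers can be selected measurably, from a countable dense set of matrices.) By separation, the set contains a point with both coordinates below $\Gamma+\varepsilon$.

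For the corresponding $Z$, choose measurable $\Psi(\theta),\Psi'(\theta)$ that nearly attain $\mathcal I(Z),\mathcal I'(Z)$. All choices are made on $[0,\pi]$ and extended by conjugation. By \eqref{eq:var}, the spectra $X=\Phi+T\Psi T^*$ and $X'=\Phi'+T'\Psi'T'^*$ satisfy
\begin{equation}\label{eq:spec}
\sup_{0<s<1}\big\{(1-s)\eta+s\eta'+\avg{D_s(X,X')}\big\}<\Gamma+2\varepsilon .
\end{equation}
Let $a(z)=\det(I-A^q/z)$, so that $aT$ is a polynomial in $1/z$, and write $\Psi=|a|^2\Psi_0$. Do the same for $q'$. Set $\Psi_0$ and $\Psi_0'$ to zero wherever one of them exceeds a large bound, and then replace them by Fej\'er means of high order. For bounded $\Psi_0,\Psi_0'$, the function $\sup_sD_s(X,X')$ has an envelope of the form \eqref{eq:env}. By dominated convergence, we may thus assume in \eqref{eq:spec} that $\Psi_0$ and $\Psi_0'$ are trigonometric polynomials.

\emph{Step 2: the attack.} In mode $q$, inject the sum of two independent signals. The first is $a(z)$ applied to a Gaussian moving average with spectrum $\Psi_0$, started from rest. Its effect on the output is again a moving average. For the second, associate with each $\bar y\in\fF'\cap\fB$, linearly, an initial state and an injection that produce $\bar y$ in mode $q$. Use the injection associated with a nondegenerate Gaussian $\bar y$.

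The response to the second signal, plus the free response to $x_0$, is a nondegenerate Gaussian element of
\[
\fE=\fF+(\fF'\cap\fB).
\]
Hence the output satisfies Lemma~\ref{lem:det} with spectrum $X$, and with free responses $\fE$ up to finite transients. (To obtain a nondegenerate initial state, split $x_0$ into two independent halves. Assign one to the element of $\fE$ and the other to the noise-driven plant.) Attack mode $q'$ in the same way.

Let $X_k,X_k'$ be the resulting covariances of $Y$. The matrix $sX_k+(1-s)X_k'$ is the covariance of a weighted sum of independent copies of the two outputs, so Lemma~\ref{lem:det} applies to it too. We obtain
\[
\tfrac1kD_s(X_k,X_k')\to\avg{D_s(X,X')}+h(\fE+\fE')-s\,h(\fE)-(1-s)h(\fE').
\]
Now $\fE+\fE'=\fF+\fE'$ and $\fF\cap\fE'=\fF\cap\fB'$. Thus $h(\fE+\fE')-h(\fE')=\eta$, and likewise $h(\fE+\fE')-h(\fE)=\eta'$. The limit is therefore the expression in \eqref{eq:spec}. By concavity in $s$, the convergence is uniform on $[\delta,1-\delta]$ for each $\delta>0$. Lemma~\ref{lem:overlap} gives $\limsup-\frac1k\log\omega_k\le(\Gamma+2\varepsilon)/(1-\delta)$. Let $\varepsilon,\delta\to0$.

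\subsection{An Optimal Test}\label{sec:test}

We next show that $\liminf-\frac1k\log\omega_k\ge\Gamma$. By conditioning on $\zeta$, it suffices to treat deterministic injections. Fix $s\in(0,1)$ and $\varepsilon>0$.

\emph{Step 1: residuals.} Let $[N_0,N]$ be a left prime polynomial basis of the left kernel of
\[
\begin{bmatrix}A^q-zI&G^q\\ C^q&H^q\end{bmatrix}.
\]
In mode $q$, we have $N(z)y=N_0(z)w+N(z)v$, whatever $x_0$ and $d$. Every nonzero scalar polynomial in the shift is surjective on one-sided sequences, so the Smith form gives $\fB=\{y:N(z)y=0\}$. Define $N'$ likewise, stack $N$ and $N'$ into $\mathbf N$, and put $\nu=\mathbf N(z)y$. We use $\nu_j$ at all times $j$ for which it is determined by $Y$.

Let $R(z)$ be a polynomial basis of the left kernel of $\left[\begin{smallmatrix}I&0\\ \mathbf NJ&\mathbf NT\end{smallmatrix}\right]$, and let $\xi_j$ be the whitened noise at time $j$. Every trajectory of mode $q$ satisfies
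\begin{equation}\label{eq:R}
R(z)(\xi,\nu)=0 .
\end{equation}
Indeed, this holds for trajectories that start from rest, and any $x_0$ is reached from rest by one noise sample.

Call $\theta$ \emph{regular} if $e^{i\theta}$ is not an eigenvalue of $A^q$, $\ker N=\im T$, and $\ker R$ consists exactly of the vectors $(\xi,\mathbf N(J\xi+Td))$, and if the same holds with primes. All but finitely many frequencies are regular.

\emph{Step 2: a frequency weight.} Call a Hermitian $W$ \emph{feasible} at $\theta$ if $|\xi|^2+\nu^*(V+\varepsilon I)\nu$ is positive definite on $\ker R(e^{i\theta})$, and likewise with primes. For feasible $W$ and regular $\theta$, put
\[
\Lambda=\tfrac12\log\det\big(I+J^*\mathbf N^*(V+\varepsilon I)\mathbf NJ\big),\qquad \bar\Lambda=(1-s)\Lambda+s\Lambda' .
\]
Feasibility is convex in $W$ and open in $(\theta,W)$, and $\bar\Lambda$ is concave in $W$. The choice $W=0$ is always feasible, with $\bar\Lambda\ge0$.

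At a regular frequency, the matrix of Lemma~\ref{lem:one} can be written as $\mathbf N^*W\mathbf N$, by (c). By (a) and (b), this $W$ is feasible and has $\bar\Lambda\ge g_s$. Since $g_s$ is upper semicontinuous, the same $W$ is feasible with $\bar\Lambda>g_s-\varepsilon$ at nearby frequencies. On a small neighborhood of the irregular frequencies, use $W=0$. A partition of unity and \eqref{eq:env} now give a continuous, everywhere feasible $W(\theta)$ with
\begin{equation}\label{eq:Lam}
\avg{\bar\Lambda}>\avg{g_s}-2\varepsilon .
\end{equation}
By compactness, there are $\mu,c>0$ such that for all $\theta,\xi,\nu$,
\begin{equation}\label{eq:fins}
|\xi|^2+\nu^*(V(\theta)+\varepsilon I)\nu+\mu|R(e^{i\theta})(\xi,\nu)|^2\ge c(|\xi|^2+|\nu|^2),
\end{equation}
and likewise with primes. In view of \eqref{eq:fins}, a uniformly small change of $W$ preserves feasibility and changes $\bar\Lambda$ uniformly little. We average $W(\theta)$ with $\overline{W(-\theta)}$ and approximate uniformly. Thus we may assume that $W$ is a Laurent polynomial in $z$ with real coefficients.

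\emph{Step 3: a statistic that large injections cannot exploit.} Take weights $\tau_j\in[0,1]$ with increments $O(k^{-1/2})$. Let them vanish within $\sqrt k$ of the ends of $[0,k]$, and equal $1$ at distance $2\sqrt k$ or more. Put
\[
Q=\sum_j(\tau\nu)_j^\top\big(W(z)\,\tau\nu\big)_j .
\]
Apply \eqref{eq:fins} to the Fourier transform of $(\tau\xi,\tau\nu)$ and integrate. By \eqref{eq:R} and the bound on the increments, the term containing $R$ is $O(1/k)(|\xi|^2+|\nu|^2)$. Now add the parts of $|\xi|^2+\varepsilon|\nu|^2$ that the weights removed. For large $k$, every trajectory of mode $q$ then satisfies
\begin{equation}\label{eq:pos}
|\xi|^2+\frac{Q}{1-s}+\varepsilon|\nu|^2\ge c(|\xi|^2+|\nu|^2),
\end{equation}
whatever the injection. For fixed $d$, the left-hand side is a nonnegative quadratic polynomial in $\xi$. Its quadratic part $\xi^\top\mathcal H_k\xi$ does not depend on $d$. Gaussian integration gives
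\begin{equation}\label{eq:mgf}
\sup_d\ \E_q\exp\Big(-\frac Q{2(1-s)}-\frac\varepsilon2|\nu|^2\Big)\le(\det\mathcal H_k)^{-1/2}.
\end{equation}
The same holds in mode $q'$, with $-Q/s$ in place of $Q/(1-s)$.

\emph{Step 4: the determinant.} We claim that
\begin{equation}\label{eq:alpha}
\tfrac1{2k}\log\det\mathcal H_k\to\alpha:=\eta+\avg\Lambda .
\end{equation}
Let $\mathcal B_k$ be the matrix of the form $|\xi|^2+|\nu|^2$ for $d=0$. Its determinant equals that of the covariance of $\nu$ plus independent unit white noise. Up to finite transients, the free responses of $\nu$ are $\mathbf N\fF\cong\fF/(\fF\cap\fB')$. Lemma~\ref{lem:det} therefore gives
\[
\tfrac1{2k}\log\det\mathcal B_k\to\eta+\avg{\Lambda_0},\qquad \Lambda_0=\tfrac12\log\det(I+J^*\mathbf N^*\mathbf NJ).
\]
By \eqref{eq:pos} and $|Q|\le C|\nu|^2$, the generalized eigenvalues of $(\mathcal H_k,\mathcal B_k)$ lie in a fixed compact subinterval of $(0,\infty)$.

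Compare these forms with their unweighted versions on the $k$-periodic injection-free trajectories, omitting any irregular frequencies. The discrete Fourier transform block diagonalizes the periodic forms. By \eqref{eq:fins}, their generalized eigenvalues also lie in a fixed compact subinterval. The sum of their logarithms, divided by $2k$, is a Riemann sum of $\Lambda-\Lambda_0$, which is bounded and continuous off a finite set.

The two pairs of forms agree on trajectories whose state and noise vanish within $3\sqrt k$ of the ends. They thus agree on a common subspace of codimension $O(\sqrt k)$ in both spaces. By eigenvalue interlacing, the two sums of logarithms differ by $O(\sqrt k)$. Hence $\frac1{2k}\log\det(\mathcal H_k\mathcal B_k^{-1})\to\avg{\Lambda-\Lambda_0}$, which proves \eqref{eq:alpha}. Define $\alpha'$ likewise.

\emph{Step 5: the test.} In mode $q$, the residual $Ny$ is a fixed moving average of the noise. So there is a constant $K$, independent of $s$ and $\varepsilon$, with $\Prob_q(|Ny|^2>Kk)\le e^{-k(\Gamma+1)}$ for large $k$, and likewise for $q'$. Decide by the first of these rules that applies:
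\begin{enumerate}
\item If $|Ny|^2>Kk$, decide for $q'$.
\item If $|N'y|^2>Kk$, decide for $q$.
\item Decide for $q$ if $Q>2s(1-s)(\alpha-\alpha')k$, and for $q'$ otherwise.
\end{enumerate}
Rule 3 is reached only if $|\nu|^2\le2Kk$. By \eqref{eq:mgf}, \eqref{eq:alpha} and Markov's inequality, it produces an error in either mode with probability at most
\[
\exp\big(-k[(1-s)\alpha+s\alpha'-\varepsilon K+o(1)]\big).
\]
By \eqref{eq:Lam}, $(1-s)\alpha+s\alpha'>(1-s)\eta+s\eta'+\avg{g_s}-2\varepsilon$. Letting $\varepsilon\to0$ and optimizing over $s$ completes the proof for independent injections.

\subsection{Omniscient Injections}\label{sec:omn}

Let $\Pi$ be the orthogonal projector onto $(\im\mathsf T_q+\im\mathsf T_{q'})^\perp$. In either mode, $\Pi Y$ is Gaussian and unaffected by the injection. Let $o_k$ be the integral of the minimum of its two densities. The likelihood ratio test gives $\omega_k\le o_k$.

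Conversely, couple the noises $\xi,\xi'$ so that $\Pi\mathsf J_q\xi=\Pi\mathsf J_{q'}\xi'$ with probability $o_k$. On this event there are injections that make the two outputs equal. An omniscient attacker can implement them by drawing the other mode's noise from its conditional law. Hence $\omega_k\ge o_k/2$. By the Chernoff bound $o_k\le e^{-D_s}$ and Lemma~\ref{lem:overlap}, it remains to find the limit of $\frac1kD_s$ for the two covariances of $\Pi Y$.

Divide each row of $M$ by its highest power of $z$. The result is a left prime polynomial matrix in $1/z$, which we complete to a unimodular one. This transforms $y$ into $(y^a,y^b)$ by a causal map that is bounded and has a bounded inverse. The part $y^a$ is a delayed version of $My$ and is unaffected by either injection. The two injections together act on $y^b$ through a transfer matrix of full row rank. So, for some fixed $m$, they can produce any $y^b$ that vanishes before time $m$.

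It follows that $y^a$ is a linear function of $\Pi Y$, which in turn is a linear function of $(y^a,y^b_0,\dots,y^b_{m-1})$. For $d=0$, the log-determinants of the covariances of these two outer statistics differ by $O(1)$. The reason is that the conditional covariance of the extra coordinates lies between $cI$ and $CI$. Thus all three statistics have the same limit of $\frac1kD_s$. Lemma~\ref{lem:det}, applied to $y^a$, evaluates it as
\[
\avg{D_s(M\Phi M^*,M\Phi'M^*)}+h(M\fF+M\fF')-s\,h(M\fF)-(1-s)h(M\fF').
\]
This gives \eqref{eq:omn} and completes the proof of Theorem~\ref{thm:exp}.\qed

\section{Attack Mitigation}\label{sec:mit}

The threshold suggests a preventive measure: increase $\Gamma$ while leaving $\rho$ unchanged. Private random excitation, introduced for attack detection in \cite{MS}, does this.

Add $B^qu_j$ and $D^qu_j$ to the two equations in \eqref{eq:sys}. Here the inputs $u_j\sim\mathcal N(0,\beta I)$ are independent of each other and of the noise, and are known to the defender. Let $U^q=C^q(zI-A^q)^{-1}B^q+D^q$.

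\begin{corollary}[Resilience by Probing]
Let the mode be constant, and let the injections be independent of both $\xi$ and $u$. Suppose that for each pair $q\ne q'$ with $\rho_{qq'}\ge1$,
\[
\im(U^q-U^{q'})\not\subseteq\im T\cap\im T'
\]
over the rational functions. Fix $r>0$. Then the system is $r$-resilient for all sufficiently large $\beta$ if and only if $\rho_{qq}<1$ for all $q$ and $\rho_{qq'}<\infty$ for all $q\ne q'$.
\end{corollary}

\begin{proof}
Treat $u$ as noise and append it to the output. The noise $(w+B^qu,\ v+D^qu,\ u)$ has a positive definite covariance, so the new system has the form \eqref{eq:sys}. Its separation rates are unchanged. Necessity follows from Theorem~\ref{thm:minimax} and Lemma~\ref{lem:kappa}.

For sufficiency, take a pair with $\rho_{qq'}\ge1$. After exchanging the modes if necessary, at almost every frequency there is a vector $a\perp\im T$ with $a^*(U^q-U^{q'})\ne0$. For all $\Psi,\Psi'$, the statistic $a^*(y-U^qu)$ has variance $a^*\Phi a$ in mode $q$, where $\Phi$ is the spectrum without probing. In mode $q'$, its variance is at least $\beta|a^*(U^q-U^{q'})|^2$. Hence $g_{1/2}(\theta)\to\infty$ as $\beta\to\infty$, and $\Gamma_{qq'}\to\infty$ by Fatou's lemma. Now apply Theorem~\ref{thm:threshold}(i).
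\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Swapped Sensors (Mode and Signal Magnitude Attacks)}

We return to Section~\ref{sec:mot}, with a general noise ratio $b>1$. Let $x_0$ and $w_j$ have variance $\frac12$. Let $v_j$ be independent of them, with covariance $\operatorname{diag}(1,\frac12)$ in mode 1 and $\operatorname{diag}(b-\frac12,b)$ in mode 2. Then
\[
\Phi=I,\qquad\Phi'=bI,\qquad T=(1,\lambda/z)^\top,\qquad T'=(\lambda/z,1)^\top,\qquad\eta=\eta'=0 .
\]
Equal noise-free outputs force $d_j=x_j'$ and $d_j'=x_j$. Hence $x_{j+1}-x'_{j+1}=-\lambda(x_j-x_j')$ and $\rho_{12}=\lambda$, while $\rho_{11}=\rho_{22}=0$.

Consider independent injections. In the direction orthogonal to $T$, the variance is $1$ in mode 1 and at least $b$ in mode 2, so $g_s\ge D_s(1,b)$. Equality holds for $\Psi=(b-1)/(1+\lambda^2)$ and $\Psi'=0$. Maximizing over $s$ gives
\begin{equation}\label{eq:ex}
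\Gamma_{12}=\tfrac12(t-1-\log t),\qquad t=\frac{\log b}{b-1}.
\end{equation}
For $b=10$, we have $\Gamma_{12}\approx0.3095$, and the mean-square threshold is $\lambda^*=e^{\Gamma_{12}/2}\approx1.167$. The critical order $\Gamma_{12}/\log\lambda$ is about $3.25$ for $\lambda=1.1$, and about $1.70$ for $\lambda=1.2$. Thus the higher moments of the error cannot be kept bounded, even though all noise is Gaussian.

For omniscient injections, $M$ is empty and $\Gamma_{12}=0$. No moment can then be kept bounded for any $\lambda>1$.

\subsection{Sign Reversal (Mode Attacks Only)}

Let $x_{j+1}=\lambda x_j+w_j$ and $y_j=\pm x_j+v_j$, with $\lambda>1$, an unknown constant sign and no injection. For $\lambda=1.1$, the computations in \cite{Kj} show an exponentially growing worst-case gain, in agreement with $\rho_{12}=\lambda$.

Suppose now that $S^2=bS^1$ with $b>1$. Then $\Phi'=b\Phi$ and $\fF=\fF'$, so $\Gamma_{12}$ is again given by \eqref{eq:ex}. For $\lambda=1.1$ and $b=10$, Corollary~\ref{cor:opt} applies. Algorithm~\ref{alg} asymptotically attains the mean-square error of the Kalman filter that knows the sign.

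\section{Conclusion}\label{sec:conc}

For linear systems with nondegenerate Gaussian noise, we reduced estimation under switching and data injection attacks to two quantities for each pair of mode sequences. The reduction loses logarithmic factors and the number of sequences. For a constant mode, and for independent or omniscient injections, it gives the exact growth rate of the minimax error and the threshold $r\log\rho=\Gamma$. The case of equality, the exponent for causal injections, and explicit conditions for attackers who switch at a positive rate are not determined here.

\appendix
\section{Appendix}

\subsection{System Transformation and Proof of Lemma~\ref{lem:kappa}}\label{app:geo}

Write $\chi=(x,x')$, $\mathbf d=(d,d')$ and $\mathbf Z=[I,-I]$. The covariances are positive definite. So, up to constant factors, $\kappa_k$ is the supremum of $|\mathbf Z\chi_k|$ subject to
\begin{equation}\label{eq:pairsys}
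\chi_{j+1}=\mathbf A\chi_j+\mathbf G\mathbf d_j+\mathbf w_j,\qquad \mathbf C\chi_j+\mathbf H\mathbf d_j=\mathbf v_j\qquad(0\le j\le k)
\end{equation}
and $|\chi_0|^2+\sum_j(|\mathbf w_j|^2+|\mathbf v_j|^2)\le1$. Perturbing only $\chi_k$ shows that $\kappa_k\ge c$.

Let $\mathcal S$ be the strongly reachable subspace \cite{TSH}, which is the limit of the increasing sequence
\[
\mathcal S_0=0,\qquad\mathcal S_{j+1}=\{\mathbf A\chi+\mathbf G\mathbf d:\ \chi\in\mathcal S_j,\ \mathbf C\chi+\mathbf H\mathbf d=0\}.
\]
The limit is attained by $j=2n$. By definition, $\rho=\infty$ exactly when some $\chi\in\mathcal S$ and $\mathbf d$ satisfy $\mathbf C\chi+\mathbf H\mathbf d=0$ and $\mathbf Z\chi\ne0$. Scaling the corresponding trajectory gives (iii). Assume from now on that $\rho\neq\infty$.

\emph{Elimination of the injection.} Let $\bar\chi$ be the class of $\chi$ modulo $\mathcal S$, and put $\mathbf v=\mathbf C\chi+\mathbf H\mathbf d$. Both $\overline{\mathbf A\chi+\mathbf G\mathbf d}$ and $\mathbf Z\chi$ vanish on the kernel of the map $(\chi,\mathbf d)\mapsto(\bar\chi,\mathbf v)$. Hence there are matrices with
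\[
\overline{\mathbf A\chi+\mathbf G\mathbf d}=\bar A\bar\chi+\bar B\mathbf v,\qquad \mathbf Z\chi=\bar Z\bar\chi+\bar D\mathbf v .
\]
Write the image of that map as $\{(\bar\chi,\mathbf v):\bar C\bar\chi=\bar E\mathbf v\}$, and let $\mathcal U$ be the unobservable subspace of $(\bar C,\bar A)$. We may add any matrix multiple of $\bar C\bar\chi-\bar E\mathbf v=0$ to the first identity. We may thus assume that $\bar A$ is nilpotent modulo $\mathcal U$.

\emph{Computation of $\rho$.} Along a noise-free zero-output trajectory, $\bar\chi_j=\bar A^j\bar\chi_0$ with $\bar\chi_0\in\mathcal U$. Conversely, let $\bar\chi_0\in\mathcal U$. Lift each $\bar A^j\bar\chi_0$ to a pair $(\chi_j,\mathbf d_j)$ with zero output. The mismatch $\chi_{j+1}-\mathbf A\chi_j-\mathbf G\mathbf d_j$ lies in $\mathcal S$, so it is reached from zero at time $j+1$ by a zero-output trajectory of length $2n$. For each $j$, add the states and inputs of that trajectory at the times in $[0,j]$. The sum is locally finite, removes every mismatch, and leaves the classes $\bar\chi_j$ unchanged. So every $\bar\chi_0\in\mathcal U$ occurs.

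It follows that $\rho$ is the spectral radius of the part of $\bar A|_{\mathcal U}$ that is observable through $\bar Z$, or $0$ if this part is trivial.

\emph{Upper bound.} A power of $\bar A$ maps into $\mathcal U$, so $\|\bar Z\bar A^j\|\le C_\gamma\gamma^j$ for every $\gamma>\rho$. Along \eqref{eq:pairsys}, we have $\bar\chi_{j+1}=\bar A\bar\chi_j+\bar B\mathbf v_j+\bar{\mathbf w}_j$. Therefore $\kappa_k\le C_\gamma\sum_{j=0}^k\gamma^j$.

\emph{Lower bound.} If $\rho\ge1$, there is a complex zero-output trajectory with $\mathbf Z\chi_j=\lambda^je_0$, where $|\lambda|=\rho$ and $e_0\ne0$. Its real or imaginary part gives $\kappa_k\ge c\rho^k$. If $\rho=1$, use $\chi_0$ and $\mathbf w$ to launch a copy of it at each time $j\le k$, with weight $\lambda^j/\sqrt{k+1}$. This has bounded energy and gives $\kappa_k\ge c\sqrt{k+1}$. Parts (i) and (ii) follow.\qed

\subsection{Two Gaussian Lemmas}

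\begin{lemma}[Covariance Determinants]\label{lem:det}
Let $y$ be a zero-mean Gaussian process with $\Cov(y_0,\dots,y_k)\succeq cI$ for all $k$. Suppose that from some time $m$ on,
\[
y_j=\bar C\bar x_j,\qquad\bar x_{j+1}=\bar A\bar x_j+\bar w_j,
\]
where $\bar w$ is stationary white Gaussian noise independent of $\bar x_m$. Suppose that $\bar x_m$ is nondegenerate modulo the generalized kernel of $\bar A$. Let $\fE$ be the space of sequences $(\bar C\bar A^j\bar x)_{j\ge0}$, and put
\[
X=\bar C(zI-\bar A)^{-1}\Cov(\bar w)\big(\bar C(zI-\bar A)^{-1}\big)^*.
\]
Then $\frac1k\log\det\Cov(y_0,\dots,y_k)\to\avg{\log\det X}+2h(\fE)$.
\end{lemma}

In our applications, $\bar x_j$ contains the plant state together with finitely many noise samples.

\begin{proof}
The covariances are bounded below, so discarding finitely many initial samples changes the log-determinant by $O(1)$. Adding to $\bar x_m$ an independent vector in the generalized kernel affects only finitely many samples. We may therefore assume that $m=0$ and $\Cov\bar x_0\succ0$. Passing to a quotient, we may also assume that $(\bar C,\bar A)$ is observable. Multiplying $\Cov\bar x_0$ by a constant $t\ge1$ changes the log-determinant by at most $\dim(\bar x)\log t$, so we may take this covariance as large as we wish.

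Add to $y$ independent white noise of covariance $\varepsilon I$. This changes the log-determinant per sample by $O(\varepsilon)$. We use the following result of \cite{dS}. For a detectable system with positive definite measurement noise, the filtering Riccati equation has a solution $P\succeq0$ whose gain $L$ gives $\bar A-L\bar C$ spectral radius at most $1$. Moreover, the Riccati recursion converges to $P$ from every initial value that dominates $P$.

The innovation covariances thus converge to $\Omega=\bar CP\bar C^\top+\varepsilon I$, and the normalized log-determinant converges to $\log\det\Omega$. The Riccati equation gives the factorization
\[
X+\varepsilon I=\Xi\Omega\Xi^*,\qquad\Xi=I+\bar C(zI-\bar A)^{-1}L,\qquad\det\Xi=\frac{\det(zI-\bar A+L\bar C)}{\det(zI-\bar A)} .
\]
By Jensen's formula, $\avg{\log|\det\Xi|}=-h(\fE)$. Hence $\log\det\Omega=\avg{\log\det(X+\varepsilon I)}+2h(\fE)$. Let $\varepsilon\to0$ and use monotone convergence.
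\end{proof}

The last lemma is a Gaussian form of the tilting bound of \cite{SGB}. It needs no bound on the condition numbers.

\begin{lemma}[Testing Lower Bound]\label{lem:overlap}
Let $X,X'\succ0$ be real $m\times m$ matrices, let $0<\delta<\frac12$, and put $D=\max_{\delta\le s\le1-\delta}D_s(X,X')$. Every test between $\mathcal N(0,X)$ and $\mathcal N(0,X')$ has worst error probability at least $\frac14\exp(-D/(1-\delta)-\sqrt m/\delta)$.
\end{lemma}

\begin{proof}
Let $\phi,\phi'$ be the two densities, let $\ell=\log(\phi'/\phi)$, and let $s$ be the maximizer. Then $\phi_s=e^D\phi^{1-s}\phi'^s$ is a probability density. Under it, $\ell$ has mean $-\dot D$ and variance $-\ddot D$, where dots denote derivatives of $D_s$ in $s$. If $\lambda_i$ are the eigenvalues of $X^{-1}X'$, then
\[
-\ddot D=\frac12\sum_i\Big(\frac{1-\lambda_i}{s+(1-s)\lambda_i}\Big)^2\le\frac m{2\delta^2}.
\]
So $|\ell+\dot D|\le\sqrt m/\delta$ with $\phi_s$-probability at least $\frac12$. On that event,
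\[
\min(\phi,\phi')\ge\phi_s\exp\big(-D-\max\{-s\dot D,\ (1-s)\dot D\}-\sqrt m/\delta\big).
\]
If $s$ is interior, then $\dot D=0$. If $s=\delta$, concavity and $D_1=0$ give $0\le-\dot D\le D/(1-\delta)$. The case $s=1-\delta$ is symmetric. In all cases the maximum is at most $\delta D/(1-\delta)$. Finally, the worst error probability of any test is at least $\frac12\int\min(\phi,\phi')$.
\end{proof}

\end{document}
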